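# A Short Proof of the Amplitude Error Bound for Segment-Sliding Reconstruction of Pulsed Radar Echoes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segment-sliding reconstruction (SegSR) recovers a long radar echo from compressive samples one segment at a time. Its main theorem, due to Zhang, Xi, Chen, Zhang and Liu, bounds the amplitude error that the two adjacent segments cause in each block of the current one. The original proof expands a partitioned pseudoinverse and estimates the resulting matrix products. This paper derives the theorem from one orthogonality relation: the least-squares residual is orthogonal to every tail of the fitted sum. The relation compares the errors in two neighboring blocks directly, without a block inversion formula, a factorization or a series expansion. The proof is self-contained, keeps the original hypotheses, and gives a slightly stronger bound.**

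## I. INTRODUCTION

The echo received by a wideband pulsed radar is often a sum of a few delayed copies of the transmitted pulse. It can then be acquired below the Nyquist rate in the form $\mathbf y=\mathbf A\boldsymbol\sigma$, where $\boldsymbol\sigma$ is a sparse vector of target amplitudes. Guarantees for recovering $\boldsymbol\sigma$ commonly rest on the restricted isometry property (RIP) [1]. The RIP constant of order $K$ is the least $\delta_K$ for which

$$\left|\,\|\mathbf A\mathbf w\|^2-\|\mathbf w\|^2\right|\le\delta_K\|\mathbf w\|^2 \tag{1}$$

holds whenever $\mathbf w$ has at most $K$ nonzero entries.

Over a full receive interval, $\mathbf A$ can be too large to handle. The SegSR scheme [2] therefore uses the band structure of $\mathbf A$ to work on short overlapping segments. Each segment is disturbed by its two neighbors, and the disturbance is called *virtual noise*. Theorem 1 of [2] bounds the size of this noise, and Theorems 2 and 3 there apply known support recovery conditions to it. The main result, and the subject of this paper, is Theorem 4. It bounds the amplitude error block by block, and so explains why SegSR keeps only the first block of each estimate.

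The only proof of that theorem that we know is in [2, Appendix B]. It obtains the pseudoinverse of a partitioned matrix by induction, bounds five families of matrix products, and adds up the contributions, in 23 numbered formulas.

Related decay estimates have a long history. Reference [3] bounds the inverse of a band matrix by polynomial approximation. Reference [4] uses a Neumann series, which is the shortest general method known to us, and [5] applies a decay bound of this kind to overlapping subproblems. Reference [6] analyzes streaming least squares through a block LU factorization under a diagonal dominance condition.

Two earlier ideas are closest to our argument. Proving decay by pairing a solution with its own tail comes from the work of Douglas, Dupont and Wahlbin [7] and de Boor [8] on spline projections. A one-step estimate of the type used below appears, in matrix form, as [6, Lemma 2.3]. Neither idea is claimed as new.

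The contributions of this paper are: (a) a proof of [2, Theorem 4], based on the observation that in SegSR the pairing with a tail leaves a single cross term, which the RIP bounds with exactly the required constant; and (b) a sharper bound obtained from the same identity.

Section II sets up the model and states the theorem of [2]. Section III gives the results and compares the methods, and Section IV concludes. The Appendix contains the proofs.

*Notations*: Vectors and matrices are written in bold and may be real or complex. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $\mathbf U$ of full column rank, $\mathbf U^\dagger=(\mathbf U^H\mathbf U)^{-1}\mathbf U^H$. Semicolons indicate vertical stacking.

## II. BACKGROUND AND PROBLEM STATEMENT

### A. Measurement Model

Let the receive interval last $P$ pulse widths. As in [2], the rows of $\mathbf A$ fall into $P$ blocks and its columns into $P-1$ blocks. Since an echo lasts one pulse width, column block $j$ vanishes outside row blocks $j$ and $j+1$.

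Let $\mathbf x_j$ list the nonzero entries in block $j$ of $\boldsymbol\sigma$, and let $\mathbf B_j$ consist of the matching columns of $\mathbf A$. Thus $\mathbf y=\sum_j\mathbf B_j\mathbf x_j$. A block without targets is empty and contributes zero. Blocks $0$ and $P$ are also taken to be empty.

Fix $S$ with $2\le S<P$, and put $L=P-S$. For $1\le l\le L$, segment $l$ uses the sub-matrix $\tilde{\mathbf A}^{(l)}$ formed by column blocks $l,\dots,l+S-1$ and row blocks $l,\dots,l+S$. These rows contain every nonzero entry of these columns. For a fixed $l$, write

$$\mathbf U_t=\mathbf B_{l+t-1}\quad(0\le t\le S+1),\qquad \mathbf U=[\mathbf U_1,\dots,\mathbf U_S].$$

Blocks that are not neighbors occupy disjoint rows, so

$$\mathbf U_t^H\mathbf U_r=\mathbf 0\qquad\text{for }|t-r|\ge2. \tag{2}$$

Let $\bar K$ be the largest number of targets in one of the segments $l-1$, $l$, $l+1$. Let $\delta$ be the largest RIP constant of order $\bar K$ among their three sub-matrices. Segments that do not exist are left out. The RIP hypothesis is $\delta<1$. By (1),

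$$\left|\,\|\mathbf V\mathbf w\|^2-\|\mathbf w\|^2\right|\le\delta\|\mathbf w\|^2\qquad\text{for all }\mathbf w, \tag{3}$$

whenever $\mathbf V$ consists of at most $S$ consecutive blocks from $\mathbf U_0,\dots,\mathbf U_{S+1}$. In particular, $\mathbf U$ has full column rank.

### B. Amplitude Estimation in a Segment

Following [2, (31)–(33)], the supports are taken to be correctly recovered. In segment $l$, SegSR subtracts $\mathbf U_0\hat{\mathbf x}_{l-1}$ from the measurements, where $\hat{\mathbf x}_{l-1}$ is the first block of the preceding estimate. It then fits $\mathbf x_l,\dots,\mathbf x_{l+S-1}$ by least squares.

Let $\mathbf e_s^{(l)}$ be the true value minus the estimate in the $s$-th block of the segment. On the rows of the segment, the fitted data are $\sum_{t=1}^S\mathbf U_t\mathbf x_{l+t-1}$ plus the virtual noise $\mathbf U_0\mathbf e_1^{(l-1)}+\mathbf U_{S+1}\mathbf x_{l+S}$. The other rows do not affect the fit, because $\mathbf U$ vanishes there. Hence

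$$\big(\mathbf e_1^{(l)};\dots;\mathbf e_S^{(l)}\big)=-\mathbf U^\dagger\mathbf U_0\,\mathbf e_1^{(l-1)}-\mathbf U^\dagger\mathbf U_{S+1}\,\mathbf x_{l+S}. \tag{4}$$

The two terms are the *forward* and *backward* errors. Here and below, the forward term is absent for $l=1$, and the backward term is absent for $l=L$. In the notation of [2], the quantities $\mathbf e_s^{(l)}$, $\mathbf x_{l+S}$ and $\delta$ are $\Delta\tilde{\boldsymbol\sigma}^{(l)}_{\Gamma_s^{(l)}}$, $\tilde{\boldsymbol\sigma}^{(l+1)}_{\Gamma_S^{(l+1)}}$ and $\bar\delta^{(l)}_{\bar K^{(l)}}$, respectively.

Theorem 4 of [2] states that, for $1\le l\le L$ and $1\le s\le S$,

$$\big\|\mathbf e_s^{(l)}\big\|\le\beta\,\big\|\mathbf e_1^{(l-1)}\big\|+\alpha^{S-s+1}\|\mathbf x_{l+S}\|, \tag{5}$$

where

$$\alpha=\frac{\delta}{1-\delta},\qquad \beta=\alpha^s\,\frac{1-\alpha^{2(S-s+1)}}{1-\alpha^2}=\alpha^s\big(1+\alpha^2+\dots+\alpha^{2(S-s)}\big). \tag{6}$$

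The last expression defines $\beta$ when $\alpha=1$.

## III. EFFECT OF VIRTUAL NOISE ON THE ESTIMATED AMPLITUDES

### A. Error Bound in a Segment

We prove (5) with $\alpha^s$ in place of $\beta$.

**Theorem 1:** Let $\delta<1$. For $1\le l\le L$ and $1\le s\le S$,

$$\big\|\mathbf e_s^{(l)}\big\|\le\alpha^s\big\|\mathbf e_1^{(l-1)}\big\|+\alpha^{S-s+1}\|\mathbf x_{l+S}\|. \tag{7}$$

***Proof***: Given in Appendix A.

Since $\alpha^s\le\beta$ by (6), Theorem 1 contains [2, Theorem 4] in full, including the first and last segments. The two exponents in (7) are the distances from block $s$ to the two noise sources. The proof shows that each step away from a source multiplies the norm of its error by at most $\alpha$.

### B. A Sharper Bound

The identity behind Theorem 1 also gives the following refinement, which is not needed for (5).

**Theorem 2:** Under the hypotheses of Theorem 1,

$$\big\|\mathbf e_s^{(l)}\big\|\le\frac{\delta^s}{1-\delta}\big\|\mathbf e_1^{(l-1)}\big\|+\frac{\delta^{S-s+1}}{1-\delta}\|\mathbf x_{l+S}\|. \tag{8}$$

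***Proof***: Given in Appendix B.

For example, suppose that $\delta\le\delta_*<1/2$ in every segment and that $\|\mathbf x_j\|\le C$ for all $j$. Taking $s=1$ in (8) and using induction on $l$ gives

$$\big\|\mathbf e_1^{(l)}\big\|\le\frac{C\,\delta_*^{\,S}}{1-2\delta_*},\qquad 1\le l\le L. \tag{9}$$

The error in the retained first block is therefore exponentially small in $S$, however many segments are processed.

### C. Comparison with Other Methods

The proof of Theorem 1 has two ingredients: the standard RIP bound on an inner product, and the orthogonality of a least-squares residual. The proof in [2] also needs the first of these. The second replaces its pseudoinverse lemma and all of its estimates of matrix products.

The Neumann series method can be adapted to (4) as well. One converts the RIP into a spectral bound on $\mathbf I-\mathbf U^H\mathbf U$, expands $(\mathbf U^H\mathbf U)^{-1}$ in powers of this matrix, tracks the block bandwidth of the powers, and sums the surviving terms. One must then still bound the coupling to $\mathbf U_0$ and $\mathbf U_{S+1}$. The outcome is (8). Of these five steps, Appendix A keeps only the coupling bound, and applies it to each pair of neighboring blocks.

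No optimality is claimed for the constants. Polynomial approximation [3] gives the faster rate $\delta/(1+\sqrt{1-\delta^2})$ per block, at the cost of using the spectral theorem and Chebyshev's best approximation of $1/x$.

## IV. CONCLUSIONS AND DISCUSSIONS

This paper has shown the following:

1) The SegSR amplitude error bound follows, at full strength, from the orthogonality of the residual to the tails of the fitted sum.
2) The forward coefficient $\beta$ can be lowered to $\alpha^s$, and further to $\delta^s/(1-\delta)$, with a matching bound for the backward coefficient.

Only (2) and (3) are used, so the proofs apply to any measurement system with these two properties. Like the original theorem, the results concern the amplitudes once the supports have been found.

## APPENDIX

### A. Proof of Theorem 1

We use the usual polarization estimate (cf. [1, Lemma 2.1]) and include its proof.

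**Lemma 1:** If $\mathbf V$ satisfies (3), then for all $\mathbf w$ and $\mathbf z$,

$$\operatorname{Re}\big(\langle\mathbf w,\mathbf z\rangle-\langle\mathbf V\mathbf w,\mathbf V\mathbf z\rangle\big)\le\delta\|\mathbf w\|\|\mathbf z\|.$$

***Proof***: By scaling, it suffices to treat unit vectors. With $q(\mathbf u)=\|\mathbf u\|^2-\|\mathbf V\mathbf u\|^2$, the left side equals

$$\tfrac14\big(q(\mathbf w+\mathbf z)-q(\mathbf w-\mathbf z)\big)\le\tfrac{\delta}{4}\big(\|\mathbf w+\mathbf z\|^2+\|\mathbf w-\mathbf z\|^2\big)=\delta.\qquad\blacksquare$$

**Proof of Theorem 1:** Put $\mathbf f_0=\mathbf e_1^{(l-1)}$, and let $(\mathbf f_1;\dots;\mathbf f_S)=-\mathbf U^\dagger\mathbf U_0\mathbf f_0$ be the forward error in (4). The residual $\sum_{t=0}^S\mathbf U_t\mathbf f_t=(\mathbf I-\mathbf U\mathbf U^\dagger)\mathbf U_0\mathbf f_0$ is orthogonal to the range of $\mathbf U$. For $1\le s\le S$, it is therefore orthogonal to the tail $\mathbf v_s=\sum_{t=s}^S\mathbf U_t\mathbf f_t$. By (2), this says that

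$$\langle\mathbf U_{s-1}\mathbf f_{s-1},\mathbf U_s\mathbf f_s\rangle+\|\mathbf v_s\|^2=0. \tag{A.1}$$

Consequently,

$$(1-\delta)\|\mathbf f_s\|^2\le\|\mathbf v_s\|^2=-\langle\mathbf U_{s-1}\mathbf f_{s-1},\mathbf U_s\mathbf f_s\rangle\le\delta\|\mathbf f_{s-1}\|\|\mathbf f_s\|. \tag{A.2}$$

The first inequality follows from (3) for $[\mathbf U_s,\dots,\mathbf U_S]$. The second is Lemma 1 for $[\mathbf U_{s-1},\mathbf U_s]$, which satisfies (3) because $S\ge2$, with the orthogonal vectors $(\mathbf f_{s-1};\mathbf 0)$ and $(\mathbf 0;\mathbf f_s)$. Thus $\|\mathbf f_s\|\le\alpha\|\mathbf f_{s-1}\|$, and so $\|\mathbf f_s\|\le\alpha^s\|\mathbf f_0\|$.

Properties (2) and (3) are unchanged by the reversal $t\mapsto S+1-t$. Hence block $s$ of the backward error has norm at most $\alpha^{S-s+1}\|\mathbf x_{l+S}\|$. Adding the two bounds gives (7). ■

### B. Proof of Theorem 2

Let $\mathbf z_s$ be the vector $(\mathbf f_1;\dots;\mathbf f_S)$ with its first $s-1$ blocks set to zero, so that $\mathbf v_s=\mathbf U\mathbf z_s$. By (3) and (A.2),

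$$(1-\delta)\|\mathbf z_1\|^2\le\|\mathbf v_1\|^2\le\delta\|\mathbf f_0\|\|\mathbf z_1\|. \tag{B.1}$$

For $2\le s\le S$, (A.1) and (2) give $\langle\mathbf U\mathbf z_{s-1},\mathbf U\mathbf z_s\rangle=0$. Lemma 1 for $\mathbf U$ then yields

$$\|\mathbf z_s\|^2=\langle\mathbf z_{s-1},\mathbf z_s\rangle\le\delta\|\mathbf z_{s-1}\|\|\mathbf z_s\|. \tag{B.2}$$

Therefore $\|\mathbf f_s\|\le\|\mathbf z_s\|\le\delta^{s-1}\alpha\|\mathbf f_0\|$ for $1\le s\le S$. Reversal gives the corresponding bound for the backward error, and the sum of the two is (8). ■
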